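# Wavelet-Based LASSO in Functional Linear Regression: Worst-Case Rates Under Moment Conditions

Claude

*Autonomous unpublished manuscript*

The known $L^2$ convergence rate of the wavelet-based LASSO requires $N/(n\rho_n)\to0$, where $n$ curves are represented by $N$ wavelet coefficients whose second-moment matrix has smallest eigenvalue $\rho_n$. We sharpen this rate in the same setting: bounded predictors, a smooth and sparse coefficient function, and iid errors with finite variance. The attainable rate turns out to depend on the number $p\in[2,4]$ of finite error moments. For $1/n\le\rho_n\le1/(2N)$, in suitable units, we determine the worst-case risk of the best-tuned estimator up to logarithmic factors when the errors are symmetric. We do the same without symmetry when $p=2$, $p=4$, or $N$ is of order $1/\rho_n$. If the truncation error is negligible, $\rho_n$ may decay almost as fast as $n^{1/p-1}$, and in the worst case no faster, however the penalty is chosen. For symmetric errors and an injective limiting covariance operator, we also obtain consistency when $N$ exceeds $n$.

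**Key Words:** Functional data analysis; Heavy-tailed errors; Penalized linear regression; Wavelet regression.

## 1. INTRODUCTION

Spectra and other curves are often used to predict a scalar measurement. A standard model for such data is

$$y_i=\int_0^1X_i(t)\omega(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

where the intercept has been omitted and $\omega$ is to be estimated. Splines (Cardot, Ferraty, and Sarda 2003) and principal components (Hall and Horowitz 2007) are common tools for this purpose. When $\omega$ has local features, it is attractive to apply the LASSO to the wavelet coefficients of the curves.

Zhao, Ogden, and Reiss (2012), hereafter ZOR, studied this estimator. For errors with finite variance, and $\omega$ with Sobolev smoothness $q$ and coefficients in $\ell_r$, their theorem gives

$$\|\hat\omega-\omega\|^2=O_p\Big(\frac{(\lambda/n)^{1-r/2}}{\rho_n}\Big)+O_p\Big(\frac N{n\rho_n}\Big)+o_p\Big(\frac1{N^{2q}\rho_n}\Big).\tag{2}$$

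It restricts the penalty $\lambda$ and assumes that all three terms vanish. The middle term is the bound for ordinary least squares, so (2) shows no gain from variable selection.

Later work leaves this issue open. Zhao, Chen, and Ogden (2015) and Koltchinskii and Minsker (2014) considered other $\ell_1$ methods for functional regression. General estimation bounds for the LASSO (Negahban et al. 2012; Bellec, Lecué, and Tsybakov 2018) need a penalty that essentially dominates the noise. Here that means $\lambda\gtrsim\sqrt n$, which gives consistency only for $\rho_n\gg n^{-1/2}$. Smaller penalties were analyzed for prediction by van de Geer and Lederer (2013) and Dalalyan, Hebiri, and Lederer (2017). Lecué and Shang (2026) found sharp prediction rates for Gaussian noise and Gaussian predictors with diagonal covariance. Closest to our problem, Pathak and Ma (2024) proved a lower bound for the estimation error of the best-tuned LASSO under normal errors and a smallest-eigenvalue constraint. Our lower bound builds on their construction.

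We make three contributions, all for errors that need not be normal. First, we prove a risk bound that implies (2) and improves its first two terms. Second, we show that the bound is sharp up to logarithms in the cases listed in the abstract. The rate changes with the number of moments and stops improving at four. Finally, for symmetric errors we prove consistency without a condition on $\rho_n$.

Section 2 defines the estimator and Section 3 states the results. Section 4 evaluates the rates in two examples, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. WAVELET-BASED LASSO

### 2.1 The Model in the Wavelet Domain

Fix a primary decomposition level, and list the resulting orthonormal wavelet basis of $L^2[0,1]$ from coarse to fine as $\psi_1,\psi_2,\dots$. Put $\beta_j=\langle\omega,\psi_j\rangle$ and $z_{ij}=\langle X_i,\psi_j\rangle$. We treat the $z_{ij}$ with $j\le N$ as known exactly. They form an $n\times N$ matrix $Z$ with rows $z_i$ and columns $Z_j$. With $\beta=(\beta_1,\dots,\beta_N)^T$, model (1) reads

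$$Y=Z\beta+a+\varepsilon,\qquad a_i=\sum_{j>N}z_{ij}\beta_j .$$

We write $\tau_N=\sum_{j>N}\beta_j^2$ and let $\rho_n$ be the smallest eigenvalue of $Z^TZ/n$.

### 2.2 The Estimator

The estimator is $\hat\omega_\lambda=\sum_{j\le N}\hat\beta_j\psi_j$, where

$$\hat\beta\in\operatorname*{argmin}_{b\in\mathbb R^N}\ \tfrac12\|Y-Zb\|^2+\lambda\|b\|_1 .$$

We set $\hat\omega_\infty=0$. Our upper bounds use a deterministic $\lambda$. Our lower bound covers every data-driven choice, including cross-validation.

## 3. CONSISTENCY OF THE WAVELET-BASED LASSO ESTIMATOR

The predictors are fixed. We choose units so that the error variance and the bound on the predictors both equal one, and make the following assumptions.

**A1.** The errors are iid with mean zero and variance one.

**A2.** $\|X_i\|\le1$ for all $i$.

**A3.** $\sum_jj^{2q}\beta_j^2\le R^2$ for some $q>1/2$.

**A4.** $\sum_j|\beta_j|^r\le R^r$ for some $0<r<2$.

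These are the first four assumptions of ZOR, with the Sobolev condition written in terms of coefficients. Nothing is lost by taking $q>1/2$. Indeed, A2 gives $N\rho_n\le1$, so their requirement $N^{2q}\rho_n\to\infty$ already forces it. For $0<\rho\le\rho_n$, define

$$s=\min\Big\{r,\frac2{2q+1}\Big\}<1,\quad B=n\rho,\quad D=\min\Big\{N,\frac n{\lambda^2}\Big\},\quad D'=\min\Big\{N,\frac{n\log^2n}{\lambda^2}\Big\}.$$

Positive constants $c$ and $C$ depend at most on $q,r,R$.

**Theorem 1.** *Assume A1–A4, $n\ge3$, $0<\rho\le\rho_n$ and $0<\lambda\le B$. Then*

$$E\|\hat\omega_\lambda-\omega\|^2\le C\Big\{\Big(\frac\lambda B\Big)^{2-s}+\min\Big(\frac NB,\,Q\Big)+\frac{\tau_N}\rho\Big\}.$$

*(a) For any error distribution one may take*

$$Q=\frac D{\lambda^2}+\Gamma,\qquad \Gamma=\frac1B\,E\Big[\varepsilon_1^2\min\Big(N,\frac{D'\varepsilon_1^2}B\Big)\Big].$$

*(b) For a symmetric error distribution one may also take*

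$$Q=\frac{(1+D)\log^5n}{\lambda^2}+\frac NB\,E\Big[\varepsilon_1^2\,1\Big\{|\varepsilon_1|>\frac{10^{-3}\lambda}{\log^{3/2}n}\Big\}\Big].$$

Under the conditions of ZOR, eventually $\lambda\le n\rho_n$. With $\rho=\rho_n$ we then have $(\lambda/B)^{2-s}\le\lambda/B\le(\lambda/n)^{1-r/2}/\rho_n$. Also $\tau_N=o(N^{-2q})$, so Theorem 1 implies (2). For a fixed error distribution, dominated convergence gives $\Gamma=o(N/B)$ as $B\to\infty$. The middle term of (2) therefore improves under A1 alone whenever $\lambda^2/B\to\infty$.

To describe the best attainable rate, let $2\le p\le4$ and put

$$\mathcal R_0=\min\bigg[\frac NB,\ \max\bigg\{\min\Big(\Big(\frac N{B^2}\Big)^{\frac{2-s}{4-s}},\Big(\frac n{B^4}\Big)^{\frac{2-s}{6-s}}\Big),\ \Big(\frac N{B^{p-1}}\Big)^{\frac{2-s}{p-s}}\bigg\}\bigg],$$

$$\mathcal R=\min\{1,\ \mathcal R_0+N^{-2q}/\rho\}.$$

Let $\mathcal C$ consist of all predictors, coefficient functions and error distributions that satisfy A1–A4 with $R=1$, $\rho_n\ge\rho$ and $E|\varepsilon_1|^p\le3$. Let $\mathcal C_{\rm sym}$ be the subclass with symmetric errors.

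**Theorem 2.** *Let $2\le p\le4$, $N\ge2$ and $1/n\le\rho\le1/(2N)$.*

*(a) We have $\displaystyle\sup_{\mathcal C_{\rm sym}}E\inf_{0\le\lambda\le\infty}\|\hat\omega_\lambda-\omega\|^2\ge c\,\mathcal R$.*

*(b) There is a $\lambda$, depending only on $(n,N,\rho,p,q,r)$, for which $E\|\hat\omega_\lambda-\omega\|^2$ is at most*

- *$C\mathcal R\log^5n$ on $\mathcal C_{\rm sym}$;*
- *$C\mathcal R\,\{\log^2n/(N\rho)\}^{p/2-1}$ on $\mathcal C$;*
- *$C\mathcal R\,(1+\mathcal R\log^2n)$ on $\mathcal C$, if $p=4$.*

With four moments, the worst-case risk is thus exactly of order $\mathcal R$ as soon as $\mathcal R\le\log^{-2}n$. For $p=4$ the lower bound is attained with normal errors, so further moments do not help. For $p=2$ we have $\mathcal R_0=N/B$, so the middle term of (2) cannot be improved uniformly under a variance bound alone.

The term in $N/B^2$ is the one in the lower bound of Pathak and Ma (2024). The term in $n/B^4$ arises from A2, and the last term from heavy tails.

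**Corollary 1.** *Fix $\omega$ and an error distribution with $E|\varepsilon_1|^p<\infty$, $2\le p\le4$. Assume A1–A4, $N\to\infty$ and $\liminf N^{2q}\rho_n>0$. Suppose that either*

$$\frac{n\rho_n}{n^{1/p}(\log n)^{1-2/p}}\to\infty,\qquad\text{or}\qquad p=4\ \text{ and }\ \frac{n\rho_n}{\sqrt N}\to\infty .$$

*Then $E\|\hat\omega_{\lambda_n}-\omega\|^2\to0$ for some sequence $\lambda_n$. Conversely, in the setting of Theorem 2 with $N\asymp1/\rho$ and $n\rho=O(n^{1/p})$, no tuning rule makes the worst-case risk over $\mathcal C$ tend to zero.*

When $N>n$, we have $\rho_n=0$ and none of these bounds applies. For that case, define the operator $\mathsf K_nf=n^{-1}\sum_i\langle X_i,f\rangle X_i$.

**Theorem 3.** *Fix $\omega$ and a symmetric error distribution with $E|\varepsilon_1|^p<\infty$, $2\le p\le4$, and assume A1–A4. Suppose that $\mathsf K_nf\to\mathsf Kf$ for every $f\in L^2[0,1]$, with $\mathsf K$ injective. If $\log N=O(\log n)$ and*

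$$n^{1/p}\log^{3/2}n\le\lambda_n=o(n),\qquad n/\lambda_n=O(N^{2q}),$$

*then $\|\hat\omega_{\lambda_n}-\omega\|\to0$ in probability, for any choice of LASSO solution.*

The condition on $\mathsf K_n$ holds almost surely for bounded iid curves with an injective second-moment operator. For $\lambda_n\gg\sqrt n$, consistency can be obtained by standard regularization arguments (Daubechies, Defrise, and De Mol 2004). Theorem 3 reaches penalties almost as small as $n^{1/4}$.

## 4. EXAMPLES

First let $N\asymp1/\rho\asymp n^{3/5}$, $q=3/2$ and $r\ge1/2$, so that $s=1/2$. The middle term of (2) is of order $n^{1/5}$ and diverges. Theorem 2 gives the following worst-case risks, with no symmetry assumption.

| Moments | Worst-case risk of the best-tuned estimator |
|---|---|
| $p\le5/2$ | does not tend to zero |
| $p=3$ | $n^{-3/25}$, up to a logarithmic factor |
| $p=4$ | $n^{-9/55}$, up to constants |

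Next let $\rho_n\asymp N^{-2}$, which is the eigenvalue decay of a Brownian bridge, and let $q>1$. Bound (2) requires $N=o(n^{1/3})$. With four moments, Corollary 1 requires only $N=o(n^{2/5})$. With symmetric errors and an injective limit, Theorem 3 permits any sufficiently fast polynomial growth of $N$.

## 5. DISCUSSION

The useful penalties in this problem can lie far below $\sqrt n$, so that many noise coefficients enter the fit. The proofs show that these coefficients stay small in aggregate, even when the columns of $Z$ are nearly collinear.

Several questions remain. First, for asymmetric errors with $2<p<4$ and $N\rho\to0$, our upper and lower bounds may differ by more than logarithms. Second, we do not claim that the logarithmic factors are necessary. Third, Theorem 3 gives no rate, and we do not prove that cross-validation attains the upper bounds. Finally, Theorem 2 concerns the LASSO only. Under normal errors, thresholded least squares can do better (Pathak and Ma 2024).

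## APPENDIX: PROOFS

We use the following published results.

**(F1)** (Talagrand 1996.) If $f$ is convex and $K$-Lipschitz on $\mathbb R^n$, and its argument is uniform on $\{\pm1\}^n$, then $P(|f-\operatorname{med}f|>u)\le4e^{-u^2/(16K^2)}$.

**(F2)** (Tropp 2012.) If $M_i$ are independent positive semidefinite $N\times N$ matrices with $\|M_i\|\le\kappa$ and $\|\sum EM_i\|\le1$, then $P(\|\sum M_i\|\ge u)\le N(e/u)^{u/\kappa}$ for $u\ge e$.

**(F3)** (Gaussian isoperimetry and concentration; see Ledoux 2001.) Under the standard Gaussian measure, a closed set $A$ at distance at least $2w$ from $-A$ has probability at most $1-\Phi(w)\le\frac12e^{-w^2/2}$. A centered $K$-Lipschitz function $f$ satisfies $Ee^{\theta f}\le e^{\theta^2K^2/2}$.

**(F4)** (Otto and Villani 2000, Lemma 2.) Let $S$ have finite second moments and let $G$ be an independent standard normal vector. Let $I_u$ be the Fisher information of $e^{-u}S+\sqrt{1-e^{-2u}}\,G$ relative to the law of $G$. Then the quadratic Wasserstein distance satisfies $W_2(S,G)\le\int_0^\infty I_u^{1/2}du$.

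### A.1 Reduction to Pure Noise

Define

$$\Psi(x)=\tfrac12\|Zx\|^2-\langle\varepsilon,Zx\rangle+\lambda\|x\|_1,\qquad\mathcal E(x)=\Psi(x)-\min\Psi .$$

A minimizer $h=h(\varepsilon)$ is the LASSO solution for the response $\varepsilon$. It satisfies $\mathcal E(x)\ge\frac12\|Z(x-h)\|^2$.

For a response $u$, the residual $v=u-Zh(u)$ satisfies $Z^Tv=\lambda\zeta$, where $\zeta$ is a subgradient of $\|\cdot\|_1$ at $h(u)$. Hence, for two responses,

$$\|u-u'\|^2=\|Z(h-h')\|^2+\|v-v'\|^2+2\lambda\sum_j(\zeta_j-\zeta'_j)(h_j-h'_j),\tag{3}$$

and every term of the sum is nonnegative. In particular, the residual is 1-Lipschitz in the response. Let $P$ project onto the column space of $Z$. If $Z^TZ\succeq BI$, then $h$ is unique and odd, $h(u)=h(Pu)$, and

$$\|h(u)-h(u')\|^2\le\|P(u-u')\|^2/B,\qquad P_{ii}\le1/B.\tag{4}$$

**Lemma 1.** *Let $\delta=\hat\beta-\beta-h(\varepsilon)$ and $\Theta=\sum_{j\le N}\min(|\beta_j|,|\delta_j|)$. Under A2,*

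$$\tfrac12\|Z\delta\|^2\le\mathcal E(\hat\beta-\beta)\le2n\tau_N+4\lambda\Theta .$$

*Proof.* The vector $\hat\beta-\beta$ minimizes $\Psi(x)-\langle a,Zx\rangle+\lambda\sum_j(|\beta_j+x_j|-|x_j|)$. The $j$th summand is 2-Lipschitz and bounded in absolute value by $|\beta_j|$. Comparing with $x=h$ gives

$$\mathcal E(\hat\beta-\beta)\le\|a\|\|Z\delta\|+2\lambda\Theta\le\|a\|^2+\tfrac12\mathcal E(\hat\beta-\beta)+2\lambda\Theta .$$

Finally, $\|a\|^2\le n\tau_N$. ∎

### A.2 Symmetric Errors

The next lemma has no eigenvalue condition. The idea of locating a minimizer through concentration of optimal values appears in Chatterjee (2014). Here we compare two problems with opposite linear perturbations.

**Lemma 2.** *Let $n\ge3$, $L=\log(nN)$ and $\|z_i\|\le1$. Suppose the $\varepsilon_i$ are independent and symmetric, have variance at most one, and satisfy $|\varepsilon_i|\le\lambda/(256L^{3/2})$. With probability at least $1-13(nN)^{-6}$,*

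$$\lambda\|x\|\le C\big\{\mathcal E(x)+L^{5/2}(1+D)^{1/2}\big\}\qquad\text{for all }x\in\mathbb R^N .$$

*Proof.* Put $\Lambda=\{\lambda/(256L)\}^2$, $H=Z^TZ+\Lambda I$, $\|x\|_*^2=x^THx$ and $\xi=Z^T\varepsilon$.

*Step 1: conditioning.* Apply (F2) to $M_i=\varepsilon_i^2H^{-1/2}z_iz_i^TH^{-1/2}$, with $\kappa=1/L$ and $u=e^2$. Outside an event of probability $e^{-6L}$,

$$\sum_i\varepsilon_i^2\langle z_i,x\rangle^2\le9\|x\|_*^2\qquad\text{for all }x.\tag{5}$$

We condition on magnitudes $|\varepsilon_i|$ satisfying (5). The signs are independent and uniform.

*Step 2: fitted values.* For fixed $x$, Hoeffding's inequality gives $|\langle\xi,x\rangle|\le12\sqrt L\|x\|_*$ except with probability $2e^{-8L}$.

Let $\Pi$ project onto the eigenvectors of $Z^TZ$ with eigenvalues above $\Lambda$. Their number is $d\le\min(N,n/\Lambda)$. Apply the inequality to these eigenvectors and to the $N$ columns of $I-\Pi$. Except with probability $4e^{-7L}$, we obtain

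$$\|(I-\Pi)\xi\|_\infty\le12\sqrt{2L\Lambda}\le\lambda,\qquad\langle\Pi\xi,x\rangle\le A_0\|Zx\|\ \text{ for all }x,$$

where $A_0=17\sqrt{Ld}$. Consequently,

$$\Psi(x)\le0\quad\Longrightarrow\quad\|Zx\|\le2A_0.\tag{6}$$

*Step 3: opposite perturbations.* Let $A=\max(8A_0,L)$ and $\mathcal H=\{x:\|x\|_*\le A\}$. Define

$$F(w)=\max_{x\in\mathcal H}\{\langle w,x\rangle-\Psi(x)\}.$$

By (5), $F(w)$ is a convex, $3A$-Lipschitz function of the signs. Reversing all signs turns $F(w)$ into $F(-w)$, so the two have a common median.

At most $e^{kL}$ vectors $w\in\{0,\pm\lambda\}^N$ have $k$ nonzero entries. Apply (F1) with $u=12A\sqrt{7kL}$ and take a union bound. Except with probability $8e^{-6L}$, all such $w$, for all $k$, satisfy

$$|F(w)-F(-w)|\le64A\sqrt{kL}.\tag{7}$$

*Step 4: growth inside $\mathcal H$.* Let $h$ minimize $\Psi$ over $\mathcal H$. The optimality condition provides a subgradient $\zeta$ of $\|\cdot\|_1$ at $h$ such that

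$$\Psi(x)-\Psi(h)\ge\lambda\sum_j(|x_j|-\zeta_jx_j),\qquad x\in\mathcal H.$$

Take $w\in\{0,\pm\lambda\}^N$ with at most $k$ nonzero entries. If $w_j\zeta_j\le0$ for all $j$, the right side is at least $\langle w,x\rangle$, so $F(w)\le-\Psi(h)$. If $w_j\zeta_j\ge0$ for all $j$, then (7) gives $F(w)\le-\Psi(h)+64A\sqrt{kL}$. A general $w$ is the sum of one vector of each kind. Convexity of $F$ therefore gives

$$F(w/2)\le-\Psi(h)+32A\sqrt{kL}.$$

Now fix $x\in\mathcal H$, with ordered absolute entries $x_{(1)}\ge x_{(2)}\ge\cdots$. Choose $w_j=\lambda\operatorname{sign}(x_j)$ on the $k$ largest entries and zero elsewhere. Then

$$\lambda\sum_{j\le k}x_{(j)}\le2\{\Psi(x)-\Psi(h)\}+64A\sqrt{kL}.$$

Multiply by $x_{(k)}-x_{(k+1)}$, with $x_{(N+1)}=0$, and sum over $k$. Summation by parts, the Cauchy–Schwarz inequality and $\sum_{k\le N}(\sqrt k-\sqrt{k-1})^2\le L$ give

$$\lambda\|x\|\le2\{\Psi(x)-\Psi(h)\}+64AL.\tag{8}$$

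*Step 5: removing the constraint.* By (6) and (8), $\|Zh\|\le A/4$ and $\sqrt\Lambda\|h\|\le A/4$. Thus $h$ is interior to $\mathcal H$ and is a global minimizer.

If $\|x\|_*=A$, then (8) and $\|Z(x-h)\|^2\le2\mathcal E(x)$ imply

$$A\le A/2+\sqrt{2\mathcal E(x)}+\mathcal E(x)/(128L).$$

Since $A\ge L$, it follows that $\mathcal E(x)\ge AL/32$. For $x\notin\mathcal H$, convexity along the segment from $h$ to $x$ now gives

$$\mathcal E(x)\ge L\|x-h\|_*/64\ge2^{-14}\lambda\|x-h\|.$$

Every point of $\mathcal H$ has Euclidean norm at most $A/\sqrt\Lambda$. Hence $\lambda\|x\|\le2^{14}\mathcal E(x)+256AL$ for all $x$. The lemma follows from $A^2\le CL^3(1+D)$. ∎

### A.3 General Errors

We first prove a normal approximation for weighted sums. The argument is the exchangeable-pair method of Bonis (2020), arranged to give the dependence on the weights that we need.

**Lemma 3.** *Assume A1 and $m_4=E\varepsilon_1^4<\infty$. Let $v_i\in\mathbb R^d$ satisfy $\sum v_iv_i^T=I$ and $\|v_i\|^2\le\ell$. Then $S=\sum\varepsilon_iv_i$ satisfies $W_2^2(S,G)\le Cm_4d\ell$.*

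*Proof.* Let $T=S+\sqrt\tau G$. Its score is $-E(G\mid T)/\sqrt\tau$. Substituting $1+\tau=e^{2u}$ in (F4) gives

$$W_2(S,G)\le\int_0^\infty\frac{J(\tau)\,d\tau}{2(1+\tau)^{3/2}},\qquad J(\tau)^2=E\big\|E(S-G/\sqrt\tau\mid T)\big\|^2 .$$

Discard any zero $v_i$. Let $\varepsilon'$ be an independent copy of $\varepsilon$, and set

$$\kappa_i=\frac{\|v_i\|}{\sqrt\tau},\qquad g_i=\frac{\langle v_i,G\rangle}{\|v_i\|},\qquad\Delta_i=\varepsilon_i'-\varepsilon_i,\qquad\bar\Delta_i=\Delta_i1\{\kappa_i|\Delta_i|\le1\},$$

$$\mathcal L_i=\exp(\kappa_i\bar\Delta_ig_i-\kappa_i^2\bar\Delta_i^2/2).$$

For bounded $f$, a Gaussian change of measure followed by exchanging $\varepsilon_i$ and $\varepsilon_i'$ gives

$$E\bar\Delta_i\mathcal L_if(T)=E\bar\Delta_if(T+\Delta_iv_i)=-E\bar\Delta_if(T).$$

Also $E(\varepsilon_i'\mid T)=0$ and $S-G/\sqrt\tau=\sum v_i(\varepsilon_i-\kappa_ig_i)$. Therefore $E(S-G/\sqrt\tau\mid T)=E(\sum v_i\chi_i\mid T)$, where

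$$\chi_i=(\bar\Delta_i-\Delta_i)+\tfrac12\bar\Delta_i(\mathcal L_i-1)-\kappa_ig_i .$$

Each of these three terms has second moment at most $Cm_4\kappa_i^2$.

Expand $\mathcal L_i$ in Hermite polynomials $H_k$, for which $EH_k(g_i)^2=k!$. Since $\Delta_i$ is symmetric with variance 2,

$$E(\chi_i\mid G)=-\tfrac12\kappa_iE(\Delta_i^2-\bar\Delta_i^2)\,g_i+\tfrac12\sum_{k\ge3,\ k\text{ odd}}\kappa_i^kE(\bar\Delta_i^{k+1})\frac{H_k(g_i)}{k!}.$$

The numbers $\kappa_iE(\Delta_i^2-\bar\Delta_i^2)$ and $\kappa_i^kE\bar\Delta_i^{k+1}$ are all at most $\kappa_i^3E\Delta_i^4$. Hence $E\{E(\chi_i\mid G)^2\}\le Cm_4^2\kappa_i^6$.

Given $G$, the $\chi_i$ are independent. Moreover, $\|\sum c_iv_i\|^2\le\sum c_i^2$ and $\sum\|v_i\|^2=d$. With $\tau_0=m_4\ell$, we obtain

$$J^2\le\sum_i\|v_i\|^2E\chi_i^2+\sum_iE\{E(\chi_i\mid G)^2\}\le Cd\Big(\frac{\tau_0}\tau+\frac{\tau_0^2}{\tau^3}\Big).$$

Use this bound for $\tau>\tau_0$, and the trivial bound $J^2\le d(1+\tau)/\tau$ for $\tau\le\tau_0$. The integral is at most $C\sqrt{d\tau_0}$. ∎

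**Lemma 4.** *Assume A1, A2, $n\ge3$, $Z^TZ\succeq BI$, $0<\lambda\le2n$ and $m_4<\infty$. Then*

$$E\|h(\varepsilon)\|^2\le C(D/\lambda^2+m_4D'/B^2).$$

*Proof. Step 1: a normal response.* Let $u$ be standard normal and $x>0$. The set $A=\{u:h_j(u)\ge x\}$ is closed. For $u\in A$ and $u'\in-A$, we have $\zeta_j-\zeta_j'=2$, $h_j-h_j'\ge2x$ and $Z_j^T(v-v')=2\lambda$. So (3) gives

$$\|u-u'\|^2\ge4\lambda^2/\|Z_j\|^2+8\lambda x.$$

By (F3), $P(|h_j|\ge x)\le\exp\{-\lambda^2/(2\|Z_j\|^2)-\lambda x\}$. Integrate this tail, and use $e^{-y/2}\le\min(1,1/y)$ and $\sum\|Z_j\|^2\le n$. The result is

$$E\|h(u)\|^2\le2D/\lambda^2.\tag{9}$$

*Step 2: replacing the errors.* Order the columns by decreasing norm, so that $\|Z_j\|^2\le n/j$. Let $e_1,\dots,e_N$ be their Gram–Schmidt basis. Put

$$L=16\log n,\qquad K=nL^2/\lambda^2,\qquad d=\min(N,\lfloor K\rfloor),\qquad b_k^2=kB/K.$$

By (4) and Lemma 3, we can couple $\varepsilon$ with a standard normal vector $g$ in the span of $e_1,\dots,e_d$ so that

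$$E\sum_{k\le d}\langle e_k,\varepsilon-g\rangle^2\le Cm_4d/B.$$

For $k>d$, let $\varepsilon^{(k)}$ have entries $\varepsilon_i1\{|\varepsilon_i|\le b_k\}$ minus their means. Put $w=\sum_{k>d}\langle e_k,\varepsilon^{(k)}\rangle e_k$. Then

$$\sum_{k>d}E\langle e_k,\varepsilon-\varepsilon^{(k)}\rangle^2\le\sum_{k\ge1}E\big[\varepsilon_1^21\{\varepsilon_1^2>kB/K\}\big]\le m_4K/B.$$

The left side is empty unless $K<N$. Hence (4) gives

$$E\|h(\varepsilon)-h(g+w)\|^2\le Cm_4D'/B^2.\tag{10}$$

*Step 3: the short columns.* Let $h^\circ$ be the LASSO solution for $g$ using only the first $d$ columns, extended by zeros. By (9), $E\|h^\circ\|^2\le2D/\lambda^2$.

Put $v=g-Zh^\circ$ and $U_j=Z_j^T(v+w)$. For $j\le d$ we have $Z_j^Tw=0$, so $h^\circ$ satisfies the $j$th optimality condition for the response $g+w$. For $j>d$, it violates that condition by $(|U_j|-\lambda)_+$. Since the objective is $B$-strongly convex,

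$$\|h(g+w)-h^\circ\|^2\le B^{-2}\sum_{j>d}(|U_j|-\lambda)_+^2.\tag{11}$$

Fix $j>d$, so that $\|Z_j\|\le\lambda/L$, and let $\theta=L/(2\lambda)$. The variable $Z_j^Tv$ is an odd, $\|Z_j\|$-Lipschitz function of $g$. By (F3), $Ee^{\pm\theta Z_j^Tv}\le e^{1/8}$.

Next, $Z_j^Tw=\sum_i\{f_i(\varepsilon_i)-Ef_i(\varepsilon_i)\}$ with $f_i(x)=x(\Pi_xZ_j)_i$. Here $\Pi_x$ projects onto those $e_k$ with $d<k\le j$ and $b_k\ge|x|$. By (4),

$$|f_i(x)|\le b_j\|Z_j\|B^{-1/2}\le\lambda/L,\qquad\sum_if_i(x)^2\le x^2\lambda^2/L^2 .$$

Since the errors are identically distributed, the variances sum to at most $\lambda^2/L^2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives $Ee^{\pm\theta Z_j^Tw}\le e^{1/4}$.

By the Cauchy–Schwarz inequality, $Ee^{\theta|U_j|/2}\le3$. Using $y^2\le e^y$ for $y\ge0$, we get

$$E(|U_j|-\lambda)_+^2\le48(\lambda/L)^2e^{-L/4}=48n^{-3}/K.$$

Now $N\le n$ and $K\ge1/n$, and the sum in (11) is empty unless $K<N$. So (11) has expectation at most $48\min(N,K)/B^2\le CD'/B^2$. Combining this with (10) proves the lemma. ∎

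### A.4 Proof of Theorem 1

For any $J>0$, A3 shows that at most $J+R^2J^{-2q}x^{-2}$ coefficients exceed $x$ in absolute value. Taking $J=(R/x)^{2/(2q+1)}$, or using A4 instead, bounds this number by $2(R/x)^s$. Integration gives

$$\sum_j\min(|\beta_j|,t)\le2R^st^{1-s}/(1-s),\qquad t>0.\tag{12}$$

Let $t=\lambda/B$. Lemma 1 gives $\|\delta\|^2\le4\tau_N/\rho+8t\Theta$. For each $j$,

$$8t\min(|\beta_j|,|\delta_j|)\le\delta_j^2/2+32t\min(|\beta_j|,t).$$

Hence $\|\delta\|^2\le8\tau_N/\rho+Ct^{2-s}$. Since $\|\hat\omega_\lambda-\omega\|^2=\|\delta+h(\varepsilon)\|^2+\tau_N$, and (4) gives $E\|h(\varepsilon)\|^2\le N/B$, it remains to prove $E\|h(\varepsilon)\|^2\le CQ$.

*(a)* Let $b^2=NB/D'$, so that

$$\Gamma=\frac NBE\big[\varepsilon_1^21\{|\varepsilon_1|>b\}\big]+\frac{D'}{B^2}E\big[\varepsilon_1^41\{|\varepsilon_1|\le b\}\big].$$

If the first expectation is at least $1/4$, then $N/B\le4\Gamma$ and we are done. Otherwise let $\varepsilon'_i$ be $\varepsilon_i1\{|\varepsilon_i|\le b\}$ minus its mean. Its standard deviation $\sigma'$ lies in $[1/2,1]$, and (4) gives $E\|h(\varepsilon)-h(\varepsilon')\|^2\le\Gamma$.

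The vector $h(\varepsilon')$ equals $\sigma'$ times the solution for the response $\varepsilon'/\sigma'$ with penalty $\lambda/\sigma'\in[\lambda,2n]$. Lemma 4 therefore gives $E\|h(\varepsilon')\|^2\le C(D/\lambda^2+\Gamma)$.

*(b)* Here $N\le n$, so $L=\log(nN)\le2\log n$. Let $\varepsilon_i'=\varepsilon_i1\{|\varepsilon_i|\le\lambda/(256L^{3/2})\}$. By (4), $E\|h(\varepsilon)-h(\varepsilon')\|^2$ is at most the second term of $Q$.

On the event of Lemma 2, $\|h(\varepsilon')\|^2\le CL^5(1+D)/\lambda^2$. Off that event we use $\|h(\varepsilon')\|^2\le n\lambda^2/B$. This contributes at most $13\lambda^2/(n^5B)\le13/\lambda^2$, because $\lambda\le B\le n$. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Define

$$f(\lambda)=(\lambda/B)^{2-s},\qquad V(\lambda)=\min\big\{N/B,\ \max(D/\lambda^2,\ N\lambda^{2-p}/B)\big\}.$$

The increasing function $f$ meets the continuous nonincreasing function $V$ at one point $\lambda_*$. It meets a function $A\lambda^{-k}$ at height $(AB^{-k})^{(2-s)/(2-s+k)}$. Applying this to each term of $V$ shows that $f(\lambda_*)=V(\lambda_*)=\mathcal R_0$.

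**Upper bounds.** Write $m_p=E|\varepsilon_1|^p$. From $\min(x,y)\le x^{2-p/2}y^{p/2-1}$ we get

$$\Gamma\le m_p\frac{N\lambda^{2-p}}B\Big(\frac{\log^2n}{N\rho}\Big)^{p/2-1},\qquad\Gamma\le\frac{m_4D'}{B^2}\le m_4\Big(\frac\lambda B\Big)^2\frac{D\log^2n}{\lambda^2}.\tag{13}$$

If $\mathcal R=1$, take $\lambda=\infty$. Otherwise take $\lambda=\lambda_*\le B$, for which $(\lambda/B)^2\le\mathcal R_0\le\mathcal R$. Theorem 1(a) and (13) give the two bounds on $\mathcal C$.

The bound on $\mathcal C_{\rm sym}$ follows from Theorem 1(b), Markov's inequality and $\lambda^{-2}\le D/\lambda^2+(\lambda/B)^2$. The last inequality holds because either $D\ge1$, or $\lambda^2>n\ge B$.

**Lower bound: common construction.** As in Pathak and Ma (2024), we use orthogonal columns, with one block that defeats large penalties and another that defeats small ones.

Let $\lambda_0$ be the point of $[\sqrt B,B]$ nearest to $\lambda_*$, and put $t=\lambda_0/B\le1$. Since $NB\le n$, we have $V=N/B$ on $(0,\sqrt B]$. Therefore

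$$\min\{f(\lambda_0),V(\lambda_0)\}\ge\mathcal R_1:=\min(1,\mathcal R_0).$$

Let $m=\lfloor\min(N/2,t^{-s})\rfloor\ge1$. Because $Nt^2\ge N/B$, we have $mt^2\ge\mathcal R_1/4$.

Both designs below have $Z^TZ=\operatorname{diag}(g_j)$, with $B\le g_j\le2B$ for $j\le m$. Set $\beta_j=\lambda_0/g_j\in[t/2,t]$ for $j\le m$, and $\beta_j=0$ otherwise. Then $m^{2q+1}t^2\le1$ and $mt^r\le1$, so A3 and A4 hold.

The estimate $\hat\beta_j$ is obtained by soft-thresholding $g_j\beta_j+S_j$ at $\lambda$ and dividing by $g_j$, where $S_j=Z_j^T\varepsilon$. In both designs the $S_j$ are independent and symmetric. We use two observations.

- If $\lambda\ge\lambda_0$, every $j\le m$ with $S_j\le0$ has $\hat\beta_j\le0$. With probability at least $1/2$, the loss is therefore at least $mt^2/8$ for all such $\lambda$ simultaneously.
- If $\lambda\le\lambda_0$, every $j>m$ with $|S_j|\ge2\lambda_0$ contributes at least $\lambda_0^2/g_j^2$ to the loss. These events are independent of the first one.

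We also use the Paley–Zygmund inequality. For a binomial variable $T$ with mean $\mu$, it gives

$$P\{T\ge\max(1,\mu/2)\}\ge\frac{\mu}{4(1+\mu)}.\tag{14}$$

By the definition of $V$, at least one of the following two cases occurs at $\lambda_0$.

**Case 1: $D/\lambda_0^2\ge V(\lambda_0)$.** We first check that $\lambda_0^2\le n/2$. This is clear if $\lambda_0^2=B\le n/4$. Otherwise $\lambda_0\le\lambda_*$, so $t^2\le f(\lambda_0)\le V(\lambda_0)\le n/\lambda_0^4$. Hence $\lambda_0^6\le nB^2\le n^3/16$.

Take normal errors. Let $g_j=\lambda_0^2$ for $k=\lfloor\min\{N/2,n/(2\lambda_0^2)\}\rfloor\ge\max(1,D/4)$ indices beyond $m$, and let $g_j=B$ for all other indices. Then $\sum g_j\le n$.

Every real symmetric matrix is orthogonally similar to one with constant diagonal. Multiplying $Z$ on the left by an orthogonal matrix therefore makes all row norms equal, and hence at most one. Put $X_i=\sum_{j\le N}z_{ij}\psi_j$.

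Among the $k$ indices, the number with $|S_j|\ge2\lambda_0$ is binomial with success probability $2\{1-\Phi(2)\}$. By (14),

$$E\inf_\lambda\|\hat\omega_\lambda-\omega\|^2\ge c\min(k/\lambda_0^2,\,mt^2)\ge c\mathcal R_1.$$

**Case 2: $N\lambda_0^{2-p}/B\ge V(\lambda_0)$.** Let $k=\lceil B\rceil\le2B$, so that $Nk\le n$. For each $j\le N$, take $k$ curves equal to $\psi_j$, and let the remaining curves be zero. Then $g_j=k$.

Put $u=2\lambda_0$ and $\pi=u^{-p}/2$. Let the errors be symmetric, with magnitude $u$ with probability $\pi$ and magnitude $\{(1-\pi u^2)/(1-\pi)\}^{1/2}\le1$ otherwise. They have variance one and $m_p\le3/2$.

Since $k\pi\le1$, symmetry gives $P(|S_j|\ge u)\ge\frac12(1-e^{-k\pi})\ge k\pi/4$. The number $T$ of such $j>m$ is thus binomial with mean $\mu\ge cNB\lambda_0^{-p}$. By (14),

$$E\inf_\lambda\|\hat\omega_\lambda-\omega\|^2\ge ct^2E\min(T,m)\ge ct^2\min(\mu,m)\ge c\min(N\lambda_0^{2-p}/B,\,mt^2)\ge c\mathcal R_1 .$$

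**The truncation term.** Take normal errors and $Z^TZ=BI$. Give $X_i$ the further coefficient $z_{i,N+1}=\gamma z_{i1}$, where $\gamma^2=1/(2\rho)$. Then $\sum\|X_i\|^2\le n$, and the rotation used in Case 1 ensures A2. Let

$$\omega=b(\psi_1-\gamma^{-1}\psi_{N+1}),\qquad b=2^{-1/r}\min\{1,\gamma(N+1)^{-q}\}.$$

Conditions A3 and A4 hold, and $Y=\varepsilon$. With probability $1/2$, $\hat\beta_1\le0$ for every $\lambda$. The expected minimal loss is therefore at least $b^2/2\ge c\min(1,N^{-2q}/\rho)$. Together with Cases 1 and 2, this proves Theorem 2. ∎

**Proof of Corollary 1.** Take $\rho=\rho_n$ and $\lambda=tB$. The truncation term in Theorem 1 tends to zero. By (13) and $N\rho\le1$,

$$Q\le\frac n{t^4B^4}+m_p\frac{n\log^{p-2}n}{t^{p-2}B^p}.$$

For $p=4$ we also have $Q\le N/(tB)^2+m_4N/B^2$. Under either hypothesis, the risk vanishes if $t\to0$ slowly enough.

For the converse, $N/B\ge N/B^{p-1}\asymp n/B^p$ is bounded away from zero. Hence so is $\mathcal R$, and Theorem 2(a) applies. ∎

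### A.6 Proof of Theorem 3

We have $x^pP(|\varepsilon_1|>x)\to0$ as $x\to\infty$, and $L=\log(nN)\asymp\log n$. So, with probability tending to one, no error exceeds the truncation level in Lemma 2. Applying that lemma to the truncated errors shows that its conclusion holds for $\varepsilon$ on events of probability tending to one. All limits below are uniform over these events and over LASSO solutions.

The assumptions give $\eta_n:=L^{5/2}(1+D)^{1/2}/\lambda_n\to0$. They also give $N\to\infty$ and $n\tau_N/\lambda_n\to0$. By Lemmas 1 and 2,

$$\|h\|\le C\eta_n,\qquad\|\hat\beta-\beta\|\le C(\eta_n+n\tau_N/\lambda_n+\Theta),\qquad\|Z\delta\|^2/n\le4\tau_N+8\lambda_n\Theta/n.\tag{15}$$

Taking $t=R$ in (12) shows that $\Theta\le\sum_j|\beta_j|<\infty$. Thus $f_n=\sum_{j\le N}\delta_j\psi_j$ is bounded in $L^2$, and $\|Z\delta\|^2/n\to0$. For each $g\in L^2$,

$$|\langle f_n,\mathsf Kg\rangle|\le n^{-1/2}\|Z\delta\|\|g\|+\|f_n\|\|(\mathsf K-\mathsf K_n)g\|\to0 .$$

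The operator $\mathsf K$ is self-adjoint and injective, so its range is dense. Hence $\delta_j\to0$ for each fixed $j$, and dominated convergence gives $\Theta\to0$. The second inequality in (15), together with $\tau_N\to0$, completes the proof. ∎

## REFERENCES

Bellec, P. C., Lecué, G., and Tsybakov, A. B. (2018), "Slope Meets Lasso: Improved Oracle Bounds and Optimality," *The Annals of Statistics*, 46, 3603–3642.

Bonis, T. (2020), "Stein's Method for Normal Approximation in Wasserstein Distances With Application to the Multivariate Central Limit Theorem," *Probability Theory and Related Fields*, 178, 827–860.

Cardot, H., Ferraty, F., and Sarda, P. (2003), "Spline Estimators for the Functional Linear Model," *Statistica Sinica*, 13, 571–591.

Chatterjee, S. (2014), "A New Perspective on Least Squares Under Convex Constraint," *The Annals of Statistics*, 42, 2340–2381.

Dalalyan, A. S., Hebiri, M., and Lederer, J. (2017), "On the Prediction Performance of the Lasso," *Bernoulli*, 23, 552–581.

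Daubechies, I., Defrise, M., and De Mol, C. (2004), "An Iterative Thresholding Algorithm for Linear Inverse Problems With a Sparsity Constraint," *Communications on Pure and Applied Mathematics*, 57, 1413–1457.

Hall, P., and Horowitz, J. L. (2007), "Methodology and Convergence Rates for Functional Linear Regression," *The Annals of Statistics*, 35, 70–91.

Koltchinskii, V., and Minsker, S. (2014), "$L_1$-Penalization in Functional Linear Regression With Subgaussian Design," *Journal de l'École polytechnique – Mathématiques*, 1, 269–330.

Lecué, G., and Shang, Z. (2026), "Sharp Convergence Rate of the Estimation Error of LASSO via the Feature Space Decomposition Method," arXiv:2610.30622.

Ledoux, M. (2001), *The Concentration of Measure Phenomenon*, Providence, RI: American Mathematical Society.

Negahban, S., Ravikumar, P., Wainwright, M. J., and Yu, B. (2012), "A Unified Framework for High-Dimensional Analysis of M-Estimators With Decomposable Regularizers," *Statistical Science*, 27, 538–557.

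Otto, F., and Villani, C. (2000), "Generalization of an Inequality by Talagrand and Links With the Logarithmic Sobolev Inequality," *Journal of Functional Analysis*, 173, 361–400.

Pathak, R., and Ma, C. (2024), "On the Design-Dependent Suboptimality of the Lasso," arXiv:2402.00382.

Talagrand, M. (1996), "A New Look at Independence," *The Annals of Probability*, 24, 1–34.

Tropp, J. A. (2012), "User-Friendly Tail Bounds for Sums of Random Matrices," *Foundations of Computational Mathematics*, 12, 389–434.

van de Geer, S., and Lederer, J. (2013), "The Lasso, Correlated Design, and Improved Oracle Inequalities," *IMS Collections*, 9, 303–316.

Zhao, Y., Chen, H., and Ogden, R. T. (2015), "Wavelet-Based Weighted LASSO and Screening Approaches in Functional Linear Regression," *Journal of Computational and Graphical Statistics*, 24, 655–675.

Zhao, Y., Ogden, R. T., and Reiss, P. T. (2012), "Wavelet-Based LASSO in Functional Linear Regression," *Journal of Computational and Graphical Statistics*, 21, 600–617.
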